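\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\bf T}}
\newcommand{\q}{{\bf q}}
\newcommand{\p}{{\bf p}}
\newcommand{\x}{{\bf x}}
\newcommand{\eps}{{\bm\epsilon}}
\newcommand{\Del}{{\bm\Delta}}
\newcommand{\Proj}{{\bm\Pi}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{IVPnP: Consistent and Rate-Optimal Pose Estimation under Unknown Noise and a Vanishing Inlier Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CPnP estimator of Zeng et al.\ converges to the true camera pose when all $n$ correspondences are correct and the image noise is i.i.d., isotropic and Gaussian. We show that consistent estimation needs none of these conditions. Let each correspondence be correct with unknown probability $\alpha$, and let the wrong image points follow an unknown common law. We give a closed-form $O(n)$ estimator, \emph{IVPnP}, whose mean squared error is $O(1/(\alpha^2n))$ for all independent zero-mean noises of bounded variance. It is consistent whenever $\alpha\sqrt n\to\infty$, and this threshold is sharp. Without mismatches, a constrained variant also removes the exclusion of critical scenes. For symmetric noise of small scale, possibly without moments, a modified Gauss-Newton iteration attains the minimax rate jointly in the number of points, the inlier ratio, the noise scale and a further fraction of adversarial errors. For small Gaussian noise it attains the Cram\'er-Rao bound of an oracle that knows which correspondences are correct.
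\end{abstract}

\section{Introduction}
In the Perspective-n-Point (PnP) problem, a calibrated camera is located from $n$ known 3D points and their images. The problem is a basic step in visual localization and odometry. Since $n$ is often in the thousands, one wants a solver that runs in linear time and whose error vanishes as $n$ grows.

Zeng et al.~\cite{cpnp} constructed such a solver, CPnP. Their main theorem proves consistency under two assumptions: the image errors are i.i.d.\ $\mathcal N(0,\sigma^2{\bf I})$, and the scene does not concentrate on a critical set. Their later FUSE-PnPL estimator~\cite{fuse} requires only an identifiable pose and asymptotically attains the Cram\'er-Rao bound (CRB), under the same noise model. Both methods estimate the variance and subtract a bias term computed from it.

This correction is tied to the noise model. Real feature errors are anisotropic~\cite{gmlpnp} and differ from point to point. Moreover, many correspondences are wrong. A mismatched image point is not centered at the true projection, so its effect does not average out. The usual remedy, RANSAC~\cite{ransac}, needs about $\alpha^{-3}$ hypotheses at inlier ratio $\alpha$.

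In this paper, we avoid the bias instead of estimating it. First, projecting the linearized equations onto quadratic polynomials of the 3D points removes almost all noise, and positivity of the depths guarantees that the signal survives. Second, random mismatches change the expected image only by a scaling and a shift. This is a change of the intrinsic matrix, which leaves the pose intact. Third, a window function mirrored about two image points cancels both an unknown symmetric noise law and an unknown mismatch law.

The contributions are as follows.
($i$) A closed-form $O(n)$ estimator has mean squared error $O(1/(\alpha^2n))$ under a condition on two moments (Theorem~\ref{th:iv}). The case of $\alpha=1$ and isotropic Gaussian noise gives the guarantee of~\cite{cpnp}.
($ii$) Without mismatches, a constrained variant has an error bound on every bounded scene in front of the camera. It is consistent under a condition that is necessary for any estimator (Theorem~\ref{th:all}).
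($iii$) For symmetric noise of small scale $\tau$ and $\omega n$ additional adversarial errors, logarithmically many $O(n)$ iterations reach an error of order
\[
\frac{\tau}{\alpha}\bigg(\sqrt{\frac{\alpha+\tau^2}{n}}+\omega\bigg)
\]
without knowledge of $\alpha$, $\tau$ or $\omega$ (Theorem~\ref{th:gn}). This rate is optimal (Theorem~\ref{th:low}), and for small Gaussian noise the oracle CRB is attained (Theorem~\ref{th:crb}).

\section{Related Works}
Linear-time PnP solvers include EPnP~\cite{epnp} and OPnP~\cite{opnp}, and PnP*~\cite{pnpstar} certifies global optimality through a semidefinite relaxation. The closest statistical results are~\cite{cpnp,fuse}, whose bias elimination comes from the identification of rational systems~\cite{mu}. The same technique handles noisy 3D points with given covariances~\cite{stereo}, a setting that we do not treat. GMLPnP~\cite{gmlpnp} allows i.i.d.\ Gaussian object-space noise with one unknown covariance and starts from an initial guess. None of these consistency results allows mismatches.

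Mismatches are commonly modeled by a mixture of Gaussian noise and uniform clutter~\cite{mlesac}, and refitting with a shrinking threshold is used in~\cite{loransac}. MomentPnP~\cite{moment} treats the harder problem without any correspondences and subtracts the expected contribution of uniform outliers. Its error bound has a noise term that need not vanish with $n$.

Several of our tools come from statistics. Two-stage least squares with polynomial instruments goes back to Kelejian~\cite{kelejian} and Amemiya~\cite{amemiya}. What we add is that degree two suffices for every scene in front of a camera. The proof uses the cross-multiplication familiar from uniqueness proofs for Pad\'e-type approximants~\cite{pade}. In linear regression, random mismatches are known to shrink the slope by the factor $\alpha$~\cite{lahiri,slawski}. Our second observation is the projective counterpart of this fact. Symmetry and odd test functions have been used for mixtures whose contaminating law is known~\cite{vdk,maiboroda}, and subtraction of a control count is standard in astronomy~\cite{lima}. The mirrored windows combine these two ideas so that neither law has to be known.

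\section{Problem Formulation}
{\bf Notations:} A superscript $o$ marks a true value, and $[{\bf a}]_{i:j}$ is a subvector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The matrix ${\bf s}^\wedge$ represents the cross product with ${\bf s}$. Positive constants $C,c$ may change from line to line. They depend only on the number $L$ below and, once it is introduced, on $\lambda$. Running times count operations on real numbers.

Let $\p_1,\ldots,\p_n\in\mathbb R^3$ be deterministic points and put $\x_i=[\p_i^\top~1]^\top$. For a pose $\T=[{\bf R}~{\bf t}]$ with ${\bf R}\in{\rm SO}(3)$, the depth and the normalized image of $\p_i$ are
\[
d_i(\T)=[\T\x_i]_3,\qquad f_i(\T)=[\T\x_i]_{1:2}/d_i(\T).
\]
Write $\q_i^o=f_i(\T^o)$. Throughout, the scene is bounded and lies in front of the camera.

\begin{assumption}\label{as:scene}
For a known $L\ge2$ and all $i$, we have $\|\p_i\|\le L$, $\|{\bf t}^o\|\le L/2$, $\|\q_i^o\|\le L/2$ and $d_i(\T^o)\ge2/L$.
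\end{assumption}

A pose is \emph{admissible} if $\|{\bf t}\|\le L$ and $d_i(\T)\ge1/L$ for all $i$. The observed image points are modeled by
\begin{equation}\label{eq:model}
\q_i=z_i(\q_i^o+\eps_i)+(1-z_i){\bf g}_i,
\end{equation}
where $z_i\sim{\rm Bernoulli}(\alpha)$, ${\bf g}_i\sim G$, and all variables are independent. The inlier ratio $\alpha$, the mismatch law $G$ and the laws of the $\eps_i$ are unknown, and the noise laws may all be different. The next section uses only the following moment condition on ${\bf b}=[\q_1^\top\cdots\q_n^\top]^\top$.

\begin{assumption}\label{as:mom}
For unknown $\alpha>0$, ${\bm\mu}\in\mathbb R^2$ and $\nu$, we have $\E\q_i=\alpha\q_i^o+{\bm\mu}$ for all $i$, and ${\rm Cov}({\bf b})\preceq\nu^2{\bf I}_{2n}$.
\end{assumption}

Model~\eqref{eq:model} satisfies this with $\nu^2=L^2+\sigma^2$ if $\E\eps_i=0$, $\E\|\eps_i\|^2\le\sigma^2$ and $\|{\bf g}_i\|\le L$. When $\alpha=1$, one can take ${\bm\mu}=0$ and $\nu=\sigma$. Assumption~\ref{as:mom} also permits correlation between points.

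\section{Instrumental-Variable Solution: Consistency without a Noise Model}
We first linearize the projection and introduce the instruments. We then recover the pose in a way that ignores mismatches, and finally treat critical scenes.

\subsection{Linear Equations and Quadratic Instruments}
For ${\bf P}\in\mathbb R^{3\times4}$, let $\rho({\bf P})\in\mathbb R^{2n}$ have the blocks $[-{\bf I}_2~\q_i]{\bf P}\x_i$. Define $\rho^o({\bf P})$ in the same way with $\q_i^o$. Following~\cite{opnp,cpnp}, we fix the scale by giving depth one to the centroid $\bar\p$. For ${\bm\theta}=({\bm\theta}_0,{\bm\theta}_1,{\bm\theta}_2)\in\mathbb R^3\times\mathbb R^4\times\mathbb R^4$, let ${\bf P}({\bm\theta})$ have the rows ${\bm\theta}_1^\top$, ${\bm\theta}_2^\top$ and $[{\bm\theta}_0^\top~~1-{\bm\theta}_0^\top\bar\p]$. Then $\rho({\bf P}({\bm\theta}))={\bf b}-{\bf A}{\bm\theta}$, where ${\bf A}$ has the block rows
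\[
{\bf A}_i=\big[-\q_i(\p_i-\bar\p)^\top~~{\bf I}_2\otimes\x_i^\top\big].
\]
Let ${\bf B}$ be the same matrix built from the $\q_i^o$, and let $\gamma_n$ be the smallest singular value of ${\bf B}/\sqrt n$. In~\cite{cpnp}, critical sets are excluded so that ${\bf B}^\top{\bf B}/n$ has a nonsingular limit, which gives $\liminf\gamma_n>0$.

Let $\Proj$ be the orthogonal projector of $\mathbb R^{2n}$ onto the vectors with blocks $Q(\p_i)$, where $Q:\mathbb R^3\to\mathbb R^2$ ranges over polynomial maps of degree at most two. Its rank is at most $20$, so the projected noise stays bounded in mean square as $n$ grows. The signal loses only a constant factor.

\begin{lemma}\label{le:key}
Under Assumption~\ref{as:scene}, $\|\Proj\rho^o({\bf P})\|\ge\|\rho^o({\bf P})\|/L$ for every ${\bf P}\in\mathbb R^{3\times4}$.
\end{lemma}

This leads to the instrumental-variable solution
\begin{equation}\label{eq:iv}
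\hat{\bm\theta}=({\bf A}^\top\Proj{\bf A})^{-1}{\bf A}^\top\Proj{\bf b}.
\end{equation}
It costs $O(n)$, since $\Proj$ is applied by orthonormalizing ten monomials.

\subsection{Mismatches as a Change of Intrinsics}
The expected observations are the exact images of the points under the camera ${\bf N}\T^o$, where
\[
{\bf N}=\begin{bmatrix}\alpha{\bf I}_2&{\bm\mu}\\{\bf 0}&1\end{bmatrix}.
\]
We therefore treat the intrinsic matrix as unknown, although the camera is calibrated. If the left $3\times3$ block of ${\bf P}(\hat{\bm\theta})$ has positive determinant, the RQ decomposition~\cite{hz} gives a unique factorization
\begin{equation}\label{eq:rq}
{\bf P}(\hat{\bm\theta})=\hat{\bf K}[\hat{\bf R}~\hat{\bf t}],
\end{equation}
with $\hat{\bf R}\in{\rm SO}(3)$ and $\hat{\bf K}$ upper triangular with positive diagonal. The IVPnP estimate $\hat\T^{\rm IV}$ is $[\hat{\bf R}~\hat{\bf t}]$, with $\hat{\bf t}$ projected onto the ball of radius $L$. If~\eqref{eq:iv} or~\eqref{eq:rq} is undefined, we return $[{\bf I}_3~{\bf 0}]$.

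\begin{theorem}\label{th:iv}
Under Assumptions~\ref{as:scene} and~\ref{as:mom}, for every $n$ with $\gamma_n>0$,
\[
\E\|\hat\T^{\rm IV}-\T^o\|^2\le\frac{C\nu^2}{\alpha^2\gamma_n^2\,n}.
\]
In particular, for bounded $\nu$ the estimator is consistent whenever $\alpha\gamma_n\sqrt n\to\infty$.
\end{theorem}

The fraction of mismatches may thus tend to one, although no correspondence is ever rejected.

\subsection{Scenes on Critical Sets}
On a critical scene, such as a plane, $\gamma_n=0$. Lemma~\ref{le:key} still applies, and we can use it by keeping the rotation constraint. Choose one point $\p_i$ from each occupied cell of a cubic grid with cell diameter $1/(2L)$. Let $\Theta$ be the set of poses with $\|{\bf t}\|\le L$ that give the chosen points depth at least $3/(2L)$. Then $\T^o\in\Theta$, and every pose in $\Theta$ is admissible because depth is $1$-Lipschitz in the point. Define
\[
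\hat\T^{\rm C}\in\arg\min_{\T\in\Theta}\|\Proj\rho(\T)\|^2 .
\]
This problem is formed in $O(n)$ time. It has a quadratic objective, twelve variables and at most $C$ constraints of degree at most two. Hence it can be solved globally at a cost independent of $n$~\cite{bpr}.

\begin{theorem}\label{th:all}
Let Assumptions~\ref{as:scene} and~\ref{as:mom} hold with $\alpha=1$ and ${\bm\mu}=0$. Then
\begin{equation}\label{eq:pred}
\E\sum_{i=1}^n\|f_i(\hat\T^{\rm C})-\q_i^o\|^2\le C\nu^2 .
\end{equation}
For an infinite sequence of points and fixed $\nu$, the estimator is consistent if
\begin{equation}\label{eq:wu}
\sum_{i=1}^\infty\|f_i(\T)-\q_i^o\|^2=\infty
\end{equation}
for every $\T\ne\T^o$ that is admissible for the whole sequence. If~\eqref{eq:wu} fails for such a $\T$, then under i.i.d.\ $\mathcal N(0,\sigma^2{\bf I})$ noise no estimator is consistent at both $\T$ and $\T^o$.
\end{theorem}

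The necessity of~\eqref{eq:wu} in nonlinear regression is due to Wu~\cite{wu}. The new part is its sufficiency for PnP, with no condition on the speed of divergence. Appendix~\ref{ap:iv} proves the results of this section.

\section{Mirrored Gauss-Newton Iteration: Optimal Accuracy}
With mismatches, $\nu$ is of the order of the image size, however precise the correct points are. We now obtain an error that scales with the noise of the correct points.

\begin{assumption}\label{as:id}
For a known $\lambda>0$ and all admissible $\T$,
$\frac1n\sum_i\|f_i(\T)-\q_i^o\|^2\ge\lambda^2\|\T-\T^o\|^2$.
\end{assumption}

This is a quantitative form of identifiability. It concerns the pose and not the full camera matrix, so it does not exclude planar scenes.

\begin{assumption}\label{as:sym}
In model~\eqref{eq:model}, each $\eps_i$ has the same law as $-\eps_i$. The law $G$ has a density bounded by $L$ and supported in the disc $\|\q\|\le L$. An adversary who sees the data may then overwrite up to $\omega n$ of the $\q_i$.
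\end{assumption}

No moments are assumed. We measure the noise by its average tail $\Gamma(r)=\frac1n\sum_i\Prob(\|\eps_i\|>r)$.

For ${\bm\xi}=({\bf s},{\bf u})\in\mathbb R^6$, put $\T\oplus{\bm\xi}=[{\bf R}\exp({\bf s}^\wedge)~~{\bf t}+{\bf u}]$. Let ${\bf J}_i(\T)$ be the Jacobian of ${\bm\xi}\mapsto f_i(\T\oplus{\bm\xi})$ at zero, and let ${\bf H}(\T)=\frac1n\sum_i{\bf J}_i^\top{\bf J}_i$.

\subsection{Partners and Mirrored Windows}
Given a trial pose and a small constant $\beta\le1/2$, we assign to each index $i$ a partner $j(i)$ with a distant image. Take the image coordinate in which the $f_i$ have the larger sample variance. Let $I_-$ and $I_+$ index its $\lceil\beta n\rceil$ smallest and largest values. Let $y_-$ be the largest value on $I_-$ and $y_+$ the smallest on $I_+$. Indices with value above $(y_-+y_+)/2$ receive partners cyclically from $I_-$, and the others from $I_+$. This takes $O(n)$ time, and each index serves as a partner at most $2\lceil1/\beta\rceil$ times.

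Define the window $w_r({\bf u})=\min\{1,\max\{0,2-\|{\bf u}\|/r\}\}$ and the corrected consensus score
\[
S_r(\T)=\frac1n\sum_i\big[w_r(\q_i-f_i)-w_r(\q_{j(i)}-f_i)\big],
\]
where $f_i=f_i(\T)$. Mismatches contribute the same mean to both terms and therefore cancel.

For the update we need the same cancellation, and in addition the noise must cause no bias. Put $h_r({\bf u})=w_r({\bf u}){\bf u}$, ${\bf v}_i=f_{j(i)}-f_i$ and $M=\lceil2L/\beta\rceil$, and define
\begin{align*}
\psi_i(\q)&=\textstyle\sum_{m=-M}^{M}h_r(\q-f_i-2m{\bf v}_i),\\
\psi_i'(\q)&=\textstyle\sum_{m=-M}^{M+1}h_r(\q-f_i-2m{\bf v}_i),\\
U_r(\T)&=\frac1n\sum_i{\bf J}_i^\top\big[\psi_i(\q_i)-\psi_i'(\q_{j(i)})\big].
\end{align*}
The function $\psi_i$ is odd about $f_i$, and $\psi_i'$ is odd about $f_{j(i)}$. Near the true pose they differ only outside the support of $G$. Hence, without the adversary, $U_r(\T^o)$ has mean exactly zero for all laws in Assumption~\ref{as:sym}.

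\subsection{The Iteration and Its Error}
Algorithm~\ref{alg} uses a small constant $\eta$ and a fixed finite $\eta$-net $\mathcal T$ of the poses with $\|{\bf t}\|\le L$. Its input $\tau_0$ is only a floor for the window size and may lie far below the noise level. If a step is undefined, the output is arbitrary. The running time is $O(n\log(n/\tau_0))$, uniformly in $\alpha$.

\begin{algorithm}
\caption{Mirrored Gauss-Newton Iteration}\label{alg}
\begin{algorithmic}[1]
\Statex {\bf Input:} $(\p_i,\q_i)_{i=1}^n$ and $\tau_0\in(0,\eta]$.
\Statex {\bf Output:} the last iterate, denoted by $\hat\T^{\rm GN}$.
\State For each admissible $\T\in\mathcal T$, build its partners and compute $S_{\sqrt\eta}(\T)$;
\State Let $\T_0$ be a maximizer and $\hat\alpha$ the maximum, and keep the partners of $\T_0$ from now on;
\State Set $r_0=\eta^{1/4}$, $k_0=\lceil\log_2(1/\tau_0)\rceil$, $k_1=\lceil\log_2n\rceil$;
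\For{$k=0,\ldots,k_0+2k_1-1$}
\State $\T_{k+1}=\T_k\oplus\big((\hat\alpha{\bf H}(\T_k))^{-1}U_{r_k}(\T_k)\big)$;
\State Set $r_{k+1}=r_k/2$ if $r_k\ge20\tau_0$ and $S_{r_k/10}(\T_k)\ge(1-\sqrt\eta)\hat\alpha$, and $r_{k+1}=r_k$ otherwise;
\EndFor
\end{algorithmic}
\end{algorithm}

The accuracy is described by the rate
\[
\mathcal E=\frac\tau\alpha\bigg(\sqrt{\frac{(\alpha+\tau^2)\log(1/\delta)}{n}}+\omega\bigg).
\]

\begin{theorem}\label{th:gn}
There are $\beta,\eta,C>0$, depending only on $L$ and $\lambda$, with the following property. Let Assumptions~\ref{as:scene}, \ref{as:id} and~\ref{as:sym} hold, let $\delta\in(0,1/2]$, and let $\tau\in[\tau_0,\eta]$ satisfy $\Gamma(\tau)\le\eta$. If
\begin{equation}\label{eq:size}
\alpha^2n\ge C\log\frac{\log(1/\tau_0)}{\delta},\qquad\omega\le\frac\alpha C,
\end{equation}
then $\|\hat\T^{\rm GN}-\T^o\|\le C\mathcal E$ with probability at least $1-\delta$.
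\end{theorem}

For Gaussian or Cauchy noise of small scale $\sigma\ge\tau_0$, one can take $\tau=C\sigma$. If moreover $\sigma^2\le\alpha$ and $\omega=0$, the error is of order $\sigma/\sqrt{\alpha n}$, as if the correct points were labeled.

The proof is in Appendix~\ref{ap:gn}. It only needs the candidates in Step~1 to form a subset of $\mathcal T$ that contains a pose within $2\eta$ of $\T^o$. When Theorem~\ref{th:iv} applies, the net point nearest to $\hat\T^{\rm IV}$ can therefore replace the search. By Markov's inequality, this adds at most $C\nu^2/(\alpha^2\gamma_n^2n)$ to the failure probability.

\subsection{Optimality}
The following lower bound holds scene by scene, even for estimators that know $\alpha$, $G$ and the noise law.

\begin{theorem}\label{th:low}
Let Assumption~\ref{as:scene} hold, and let $\alpha\in(0,1]$, $\tau\in(0,1/2]$, $\omega\in[0,1]$ and $e^{-n}\le\delta\le1/8$. There are laws satisfying Assumption~\ref{as:sym} with $\Gamma(\tau)=0$, a pose $\T'$ near $\T^o$, and an adversary with the following property. At one of the poses $\T^o$ and $\T'$, any given estimator errs by at least $c\min\{1,\mathcal E\}$ with probability greater than $\delta$.
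\end{theorem}

Thus Theorem~\ref{th:gn} is optimal up to a constant factor throughout its range. For fixed $\tau$ we have $\mathcal E\ge\tau^2/(\alpha\sqrt n)$. Hence the dependence on $\alpha$ and $n$ in Theorem~\ref{th:iv} is also optimal, and uniform consistency is impossible when $\alpha\sqrt n$ stays bounded.

When $\sigma^2/\alpha\to0$, the constant is optimal as well. For scale, one pixel at a focal length of $800$ pixels gives $\sigma^2\approx1.6\times10^{-6}$.

\begin{theorem}\label{th:crb}
Let Assumptions~\ref{as:scene}, \ref{as:id} and~\ref{as:sym} hold with fixed $L$ and $\lambda$, with $\omega=0$, and with $\eps_i\sim\mathcal N(0,\sigma^2{\bf I}_2)$. Put $\tau_0=\kappa\sigma$, and let $\alpha,\sigma,\kappa$ depend on $n$ so that
\[
\kappa\to\infty,\qquad
\frac{\kappa^4\sigma^2}{\alpha}+\frac{\kappa^2}{\alpha n}+\frac{\log\log(1/\tau_0)}{\alpha^2n}\to0 .
\]
Then $\hat\T^{\rm GN}=\T^o\oplus\hat{\bm\xi}$, where
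\[
\frac{\sqrt{\alpha n}}{\sigma}\,{\bf H}(\T^o)^{1/2}\hat{\bm\xi}\ \xrightarrow{d}\ \mathcal N(0,{\bf I}_6).
\]
\end{theorem}

The covariance $\sigma^2(\alpha n{\bf H}(\T^o))^{-1}$ is the CRB of the experiment in which the labels $z_i$ are revealed. The two theorems are proved in Appendices~\ref{ap:low} and~\ref{ap:crb}.

\section{Conclusion}
A camera pose can be estimated consistently in closed form with no model for the noise, even when almost all correspondences are random mismatches. Mirrored windows then give the optimal error. The results are theoretical, and we have not evaluated the methods experimentally. The constants are not optimized, and the net in Algorithm~\ref{alg} may be large. That algorithm also needs a small noise scale and a logarithmic number of passes. Noisy 3D points, and mismatch laws that depend on the point beyond the adversarial budget, are not covered.

\appendices
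\section{Error of the Instrumental-Variable Solutions}\label{ap:iv}
Let ${\bf D}$ be the diagonal matrix with blocks $d_i(\T^o){\bf I}_2$. By Assumption~\ref{as:scene}, $(2/L){\bf I}\preceq{\bf D}\preceq2L{\bf I}$.

\begin{proof}[Proof of Lemma~\ref{le:key}]
Put ${\bm\rho}=\rho^o({\bf P})$. The $i$-th block of ${\bf D}{\bm\rho}$ is
\[
[{\bf P}\x_i]_3[\T^o\x_i]_{1:2}-[\T^o\x_i]_3[{\bf P}\x_i]_{1:2},
\]
which is a fixed quadratic polynomial evaluated at $\p_i$. Hence $\Proj{\bf D}{\bm\rho}={\bf D}{\bm\rho}$, and
\[
{\bm\rho}^\top{\bf D}{\bm\rho}=(\Proj{\bm\rho})^\top{\bf D}{\bm\rho}\le\|\Proj{\bm\rho}\|\,(2L\,{\bm\rho}^\top{\bf D}{\bm\rho})^{1/2}.
\]
Therefore $\|\Proj{\bm\rho}\|^2\ge{\bm\rho}^\top{\bf D}{\bm\rho}/(2L)\ge\|{\bm\rho}\|^2/L^2$.
\end{proof}

Put $\tilde{\bf b}={\bf b}-\E{\bf b}$. For a fixed diagonal matrix ${\bm\Lambda}$ with entries bounded in absolute value by $2L$,
\begin{equation}\label{eq:noise}
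\E\|\Proj{\bm\Lambda}\tilde{\bf b}\|^2\le\nu^2\,{\rm tr}(\Proj{\bm\Lambda}^2\Proj)\le80L^2\nu^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:iv}]
Replacing each $\q_i$ by $\alpha\q_i+{\bm\mu}$ and ${\bf P}$ by ${\bf N}{\bf P}$ multiplies $\rho({\bf P})$ by $\alpha$ and preserves the third row of ${\bf P}$. The minimizers of $\|\Proj\rho({\bf P}({\bm\theta}))\|$ for the two data sets therefore correspond under ${\bf P}\mapsto{\bf N}{\bf P}$. Since ${\bf N}$ is upper triangular with positive diagonal, it changes only $\hat{\bf K}$ in~\eqref{eq:rq}. So $\hat\T^{\rm IV}$ is unchanged, also in the undefined cases. Passing to the data $(\q_i-{\bm\mu})/\alpha$ replaces $\nu$ by $\nu/\alpha$, so it suffices to treat $\alpha=1$, ${\bm\mu}=0$.

Since ${\bf B}{\bm\theta}=\rho^o({\bf P}(0)-{\bf P}({\bm\theta}))$, Lemma~\ref{le:key} shows that all singular values of $\Proj{\bf B}$ are at least $\gamma_n\sqrt n/L$. Let $\bar d$ be the mean true depth, and define ${\bm\theta}^o$ by ${\bf P}({\bm\theta}^o)=\T^o/\bar d$. Then ${\bf b}-{\bf A}{\bm\theta}^o={\bf D}\tilde{\bf b}/\bar d$. Put
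\[
X=\frac{\|\Proj({\bf A}-{\bf B})\|+\|\Proj{\bf D}\tilde{\bf b}\|}{\gamma_n\sqrt n}.
\]
The first three columns of ${\bf A}-{\bf B}$ have the form ${\bm\Lambda}\tilde{\bf b}$, and the others vanish. By~\eqref{eq:noise}, $\E X^2\le C\nu^2/(\gamma_n^2n)$.

If $X\le1/(2L)$, the singular values of $\Proj{\bf A}$ are at least $\gamma_n\sqrt n/(2L)$. Thus
\[
\|\hat{\bm\theta}-{\bm\theta}^o\|=\|(\Proj{\bf A})^\dagger\Proj{\bf D}\tilde{\bf b}\|/\bar d\le CX .
\]
The map ${\bf P}\mapsto[{\bf R}~{\bf t}]$ in~\eqref{eq:rq} is smooth where the determinant is positive, and it sends $\T^o/\bar d$ to $\T^o$. It is $C$-Lipschitz on a neighborhood of the compact set $\{\T/d:\|{\bf t}\|\le L,\ 2/L\le d\le2L\}$. Projecting $\hat{\bf t}$ does not increase the error, so $\|\hat\T^{\rm IV}-\T^o\|\le CX$ when $X\le c$. The error never exceeds $C$, so the same bound holds for $X>c$ with a larger constant. Squaring and taking expectations completes the proof.
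\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let ${\bm\Lambda}_k$ have the blocks $[\x_i]_k{\bf I}_2$, and put $Y=\sum_{k=1}^4\|\Proj{\bm\Lambda}_k\tilde{\bf b}\|$. We have $\rho(\T)-\rho^o(\T)=\sum_kT_{3k}{\bm\Lambda}_k\tilde{\bf b}$, with $|T_{3k}|\le L$ on $\Theta$. Since $\rho^o(\T^o)=0$, minimality gives
\[
\|\Proj\rho^o(\hat\T^{\rm C})\|\le\|\Proj\rho(\T^o)\|+LY\le2LY .
\]
The blocks of $\rho^o(\T)$ are $d_i(\T)(\q_i^o-f_i(\T))$, and $d_i\ge1/L$ on $\Theta$. Lemma~\ref{le:key} and~\eqref{eq:noise} now give~\eqref{eq:pred}.

Fix $a,Q>0$. Consider the poses that are admissible for the first $n$ points and satisfy $\|\T-\T^o\|\ge a$ and $\sum_{i\le n}\|f_i(\T)-\q_i^o\|^2\le Q$. These sets are compact and decrease with $n$. By~\eqref{eq:wu} their intersection is empty, so they are empty for large $n$. For such $n$, \eqref{eq:pred} gives $\Prob(\|\hat\T^{\rm C}-\T^o\|\ge a)\le C\nu^2/Q$. As $Q$ is arbitrary, the estimator is consistent.

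By Kakutani's theorem~\cite{kakutani}, i.i.d.\ Gaussian product measures whose means differ by a square-summable sequence are mutually absolutely continuous. If~\eqref{eq:wu} fails at $\T$, an estimator that converges in probability to $\T^o$ under $\T^o$ therefore also converges to $\T^o$ under $\T$.
\end{proof}

\section{Error of the Mirrored Iteration}\label{ap:gn}
Poses within a constant distance of $\T^o$ are admissible, and there the $f_i$ and their first two derivatives are bounded by $C$. For such $\T$, write $\T^o=\T\oplus{\bm\xi}$ with $\|{\bm\xi}\|\le C\|\T-\T^o\|$. For any admissible $\T$, put $\Del_i=\q_i^o-f_i(\T)$. The map ${\bm\xi}\mapsto\T\oplus{\bm\xi}$ is $\sqrt2$-Lipschitz. The function $h_r$ is odd, bounded by $r$ and $2$-Lipschitz. For a fixed pose and fixed partners, $\bar S_r$ and $\bar U_r$ denote the means of $S_r$ and $U_r$ before the adversary acts. In this appendix, only constants written $C_\eta$ depend on $\eta$.

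\begin{lemma}\label{le:geo}
There are constants $\beta,c_0>0$ with the following property. If $\T_0$ and $\T$ are within $c_0$ of $\T^o$ and the partners are built from $\T_0$, then ${\bf H}(\T)\succeq\lambda^2{\bf I}/2$, $\|f_i(\T)\|\le L$ and $\|{\bf v}_i(\T)\|\ge\beta$ for all $i$.
\end{lemma}
\begin{proof}
Letting $\T\to\T^o$ in Assumption~\ref{as:id} gives ${\bf H}(\T^o)\succeq\lambda^2{\bf I}$. The first two claims follow by Lipschitz continuity.

Let $\bar\q$ be the mean of the $\q_i^o$ and ${\bf a}=[\bar\q^\top~1]^\top$. At $\phi=0$, the curve of poses $\exp(\phi{\bf a}^\wedge)\T^o$ has speed at least $\sqrt2$, and the $i$-th image has velocity
\[
[{\bf I}_2~-\q_i^o]\,{\bf a}^\wedge\begin{bmatrix}\q_i^o-\bar\q\\0\end{bmatrix}.
\]
Assumption~\ref{as:id} thus gives $\frac1n\sum_i\|\q_i^o-\bar\q\|^2\ge c$. For small $c_0$, the coordinate selected at $\T_0$ therefore has variance at least a constant $c'$. Fewer than $2\beta n$ of its values lie outside $[y_-,y_+]$, so $c'\le(y_+-y_-)^2+8\beta L^2$. For small $\beta$ this forces $y_+-y_-\ge4\beta$, and hence $\|{\bf v}_i(\T_0)\|\ge2\beta$. Decreasing $c_0$ gives the last claim.
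\end{proof}

\begin{lemma}\label{le:mean}
For every admissible $\T$ and any partners,
\begin{equation}\label{eq:Sup}
\bar S_r(\T)\le\frac\alpha n\sum_i\Prob(\|\Del_i+\eps_i\|\le2r).
\end{equation}
In the setting of Lemma~\ref{le:geo}, if $r\le\beta/3$ and $\max_i\|\Del_i\|\le r/2$, then
\begin{gather}
\bar S_r(\T)\ge\alpha\big(1-C\,\Gamma(r/2)\big),\label{eq:Slow}\\
\|\bar U_r(\T)-\alpha{\bf H}(\T){\bm\xi}\|\le C\alpha\big(\Gamma(r/2)+\|{\bm\xi}\|\big)\|{\bm\xi}\|.\label{eq:Umean}
\end{gather}
\end{lemma}
\begin{proof}
Write $j=j(i)$. The $G$-terms cancel, so the $i$-th summand of $S_r$ has mean
\[
\alpha\E w_r(\Del_i+\eps_i)-\alpha\E w_r({\bf v}_i+\Del_j+\eps_j).
\]
This gives~\eqref{eq:Sup}. Under the further hypotheses, the first window equals $1$ if $\|\eps_i\|\le r/2$, and the second vanishes if $\|\eps_j\|\le r/2$. Each index is a partner at most $C$ times, so~\eqref{eq:Slow} follows.

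The extra window in $\psi_i'$ is centered at distance at least $2M\beta-L\ge3L$ from the origin. Hence $\psi_i=\psi_i'$ on the support of $G$, and the $G$-terms cancel in $\bar U_r$ too. The function $F({\bf u})=\psi_i(f_i+{\bf u})$ is bounded, odd and $C$-Lipschitz, and it equals ${\bf u}$ for $\|{\bf u}\|\le r$. Symmetry gives $\E F(\eps_i)=0$, so
\[
\E F(\Del_i+\eps_i)-\Del_i=\E[F(\Del_i+\eps_i)-F(\eps_i)-\Del_i].
\]
The integrand vanishes if $\|\eps_i\|\le r/2$ and has norm at most $C\|\Del_i\|$ otherwise. Likewise,
\[
\psi_i'(f_j+{\bf u})=\textstyle\sum_{m=-M}^{M+1}h_r({\bf u}-(2m-1){\bf v}_i)
\]
is bounded, odd and $C$-Lipschitz in ${\bf u}$, and it vanishes for $\|{\bf u}\|\le r$. Its mean at ${\bf u}=\Del_j+\eps_j$ thus has norm at most $C\|\Del_j\|\Prob(\|\eps_j\|>r/2)$. Summing over $i$ and using $\Del_i={\bf J}_i{\bm\xi}+O(\|{\bm\xi}\|^2)$ proves~\eqref{eq:Umean}.
\end{proof}

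\begin{lemma}\label{le:dev}
Fix partners as in Lemma~\ref{le:geo}, $r\le\min\{c_0,\beta/3\}$ and $1\le\ell\le\alpha n$. With probability at least $1-e^{-\ell}$, at all poses with $\|\T-\T^o\|\le r$,
\begin{multline}\label{eq:dev}
r|S_{r/10}-\bar S_{r/10}|+\|U_r-\bar U_r\|\\
\le Cr\big(\sqrt{(\alpha+r^2)\ell/n}+\omega\big).
\end{multline}
If $\omega=0$ and $\varrho\le r$, then
\begin{multline}\label{eq:inc}
\E\sup_{\|\T-\T^o\|\le\varrho}\|U_r(\T)-\bar U_r(\T)-U_r(\T^o)\|\\
\le C\varrho\sqrt{(\alpha+r^2)/n}.
\end{multline}
\end{lemma}
\begin{proof}
We start with a standard bound. Let $(Z_i,X_i)$ be independent pairs, where $X_i\in\{0,1\}$ and $Z_i$ is a real function on a subset of the unit ball of $\mathbb R^{12}$. Suppose that $|Z_i|\le X_i$, that $Z_i$ is $X_i$-Lipschitz, and that $\sum_i\E X_i\le N$. Put $W=\sup|\sum_i(Z_i-\E Z_i)|$. Given the data, the associated Rademacher process is sub-Gaussian for the Euclidean metric scaled by $(\sum_iX_i)^{1/2}$. Symmetrization and Dudley's entropy bound~\cite[Secs.~2.2, 2.3]{vdvw} give $\E W\le C\sqrt N$.

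Theorem~1.1 of~\cite{kleinrio} concerns the supremum $V$ of countably many sums of independent centered terms in $[-1,1]$, with variances at most $s^2$. It states that $\Prob(V\ge\E V+x)\le\exp(-x^2/(2s^2+4\E V+3x))$. We apply it to the terms $\pm(Z_i-\E Z_i)/2$ on a countable dense set. This gives $W\le C(\sqrt{N\ell}+\ell)$ with probability at least $1-e^{-\ell}/7$.

Now group the summands of $nrS_{r/10}$ and $nU_r$ by the observation that they involve. Each group is bounded by $Cr$ and is $C$-Lipschitz in $\T$. The adversary therefore changes the left side of~\eqref{eq:dev} by at most $Cr\omega$. Before it acts, the groups are independent. The $i$-th group vanishes on the whole ball unless $\q_i$ lies in a fixed union of $C$ discs of radius $Cr$. Let $X_i$ indicate this event, so that $\E X_i\le\alpha+Cr^2$. Apply the bound above to each of the seven coordinates of the groups, divided by $Cr$ and viewed as functions of $(\T-\T^o)/r$. Since $\ell\le\alpha n$, this gives~\eqref{eq:dev}. For~\eqref{eq:inc}, subtract from each group its value at $\T^o$, rescale by $\varrho$ in place of $r$, and use $\bar U_r(\T^o)=0$.
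\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gn}]
We take $\eta$ small, and then the constant in~\eqref{eq:size} large in terms of $\eta$.

\emph{The good event.} By Hoeffding's inequality for the grouped summands and~\eqref{eq:size}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:E1}
|S_{\sqrt\eta}-\bar S_{\sqrt\eta}|\le\eta\alpha\quad\text{at all admissible }\T\in\mathcal T.
\end{equation}
Every radius of the algorithm has the form $r=2^{-m}r_0\ge10\tau_0$. Put $m_r=1+|\log_2(r/\tau)|$. Then $\sum_rm_r^{-2}\le4$ and $m_r\le1+k_0$. Apply Lemma~\ref{le:dev} with $\ell_r=\log(8m_r^2|\mathcal T|/\delta)$ to every such radius and to the partners of every net point within $c_0$ of $\T^o$. The total failure probability is at most $\delta/2$. By~\eqref{eq:size}, we obtain for $\|\T-\T^o\|\le r$
\begin{gather}
r|S_{r/10}-\bar S_{r/10}|+\|U_r-\bar U_r\|\le\eta\alpha r,\label{eq:E2}\\
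\|U_r-\bar U_r\|\le C_\eta\alpha\mathcal E\quad\text{if }r<20\tau.\label{eq:E3}
\end{gather}
The second line uses $r\sqrt{\ell_r}\le C_\eta\tau\sqrt{\log(1/\delta)}$ for $r<20\tau$. From now on we assume~\eqref{eq:E1}--\eqref{eq:E3}.

\emph{Initialization.} Some candidate lies within $2\eta$ of $\T^o$. By~\eqref{eq:Slow}, it has $\bar S_{\sqrt\eta}\ge\alpha(1-C\eta)$. With~\eqref{eq:Sup} and~\eqref{eq:E1}, this gives
\[
|\hat\alpha-\alpha|\le C\eta\alpha,\qquad\bar S_{\sqrt\eta}(\T_0)\ge\alpha(1-C\eta).
\]
Since $\Gamma(\sqrt\eta)\le\eta$, \eqref{eq:Sup} shows that at most $C\eta n$ indices have $\|\Del_i\|>3\sqrt\eta$ at $\T_0$. All $\|\Del_i\|$ are at most $C$, because $\T_0$ is admissible. Assumption~\ref{as:id} gives $\|\T_0-\T^o\|\le C\sqrt\eta\le c_0$.

\emph{Iteration.} Put $e_k=\|\T_k-\T^o\|$. Choose a constant $c_1\le1$ such that, for $r\le c_0$, the bound $\|\T-\T^o\|\le c_1r$ implies $\max_i\|\Del_i\|\le r/20$. We claim that for all $k$,
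\begin{equation}\label{eq:ind}
e_k\le c_1r_k,\qquad\Gamma(r_k/2)\le2\sqrt\eta .
\end{equation}
This holds for $k=0$, since $r_0=\eta^{1/4}$. Assume it for $k$. The step taken by the algorithm differs from ${\bm\xi}$ by
\[
(\alpha/\hat\alpha-1){\bm\xi}+(\hat\alpha{\bf H})^{-1}(U_{r_k}-\alpha{\bf H}{\bm\xi}),
\]
where everything is evaluated at $\T_k$. Lemma~\ref{le:geo} and~\eqref{eq:Umean} give
\begin{align}
e_{k+1}&\le C(\sqrt\eta+e_k)e_k+C\|U_{r_k}-\bar U_{r_k}\|/\alpha\notag\\
&\le e_k/4+C\|U_{r_k}-\bar U_{r_k}\|/\alpha.\label{eq:rec}
\end{align}
By~\eqref{eq:E2}, $e_{k+1}\le c_1r_k/4+C\eta r_k\le c_1r_k/2\le c_1r_{k+1}$. If the radius is halved, then~\eqref{eq:Sup}, \eqref{eq:E2} and the test in Step~6 give
\[
\alpha(1-\Gamma(r_k/4))\ge\bar S_{r_k/10}(\T_k)\ge(1-\sqrt\eta)\hat\alpha-\eta\alpha .
\]
Hence $\Gamma(r_{k+1}/2)\le\sqrt\eta+C\eta\le2\sqrt\eta$. This proves~\eqref{eq:ind}.

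If $r_k\ge20\tau$, then~\eqref{eq:Slow} and~\eqref{eq:E2} give
\[
S_{r_k/10}(\T_k)\ge\alpha(1-C\eta)\ge(1-\sqrt\eta)\hat\alpha,
\]
so the radius is halved. Thus $r_k<20\tau$ for all $k\ge k_0$. By~\eqref{eq:rec} and~\eqref{eq:E3},
\begin{equation}\label{eq:fin}
e_k\le20\tau/n^2+C_\eta\mathcal E\quad\text{for }k\ge k_0+k_1 .
\end{equation}
Since $\mathcal E\ge c\tau/\sqrt n$, the theorem follows.
\end{proof}

\section{The Lower Bound}\label{ap:low}
\begin{proof}[Proof of Theorem~\ref{th:low}]
Fix a smooth, even function $\chi\ge0$ supported in the unit disc with $\int\chi^2=1$. Let the noise have density $\varphi({\bf u})=\tau^{-2}\chi({\bf u}/\tau)^2$, and let $G$ be uniform on the disc of radius $L$. Obtain $\T'$ by adding $s\le1/L$ to the first coordinate of ${\bf t}^o$. Depths are unchanged, and each image moves by at most $Ls/2\le1/2$, so all correct observations stay in the disc.

On the disc, an observation with true image ${\bf y}$ has density $\alpha\varphi(\cdot-{\bf y})+(1-\alpha)/(\pi L^2)$. Bounding this density below by either term shows that the trace $I$ of the Fisher information for ${\bf y}$ satisfies
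\[
I\le C\min\Big\{\frac{\alpha}{\tau^2},\frac{\alpha^2}{(1-\alpha)\tau^4}\Big\}\le\frac{C\alpha^2}{\tau^2(\alpha+\tau^2)} .
\]
For the last step, use the first term if $\alpha\ge\tau^2$, and the second otherwise, in which case $\alpha<1/4$.

Write $\mathcal E=\mathcal E_1+\mathcal E_2$ with $\mathcal E_2=\tau\omega/\alpha$. If $\mathcal E_1\ge\mathcal E_2$, take $s=c\min\{1,\mathcal E_1\}$ and no adversary. The squared Hellinger distance between the two laws of $\q_i$ is at most $CIs^2\le Cc^2\log(1/\delta)/n$. For small $c$, the squared Hellinger affinity of the two samples is therefore at least $\delta^{1/4}$. By Le Cam's inequality~\cite[Lemma~2.3]{tsybakov}, the two error probabilities of any test sum to at least half the squared affinity. At one of the poses, the estimator thus errs by at least $s/2$ with probability at least $\delta^{1/4}/4>\delta$.

If $\mathcal E_2>\mathcal E_1$, we use the standard contamination argument (cf.~\cite{cgr}) with $s=c\min\{1,\mathcal E_2\}$. The two laws of $\q_i$ are at total variation distance at most $C\alpha s/\tau\le\omega/2$. Couple them optimally for each $i$. By Markov's inequality, the samples differ in at most $\omega n$ places with probability at least $1/2$. On this event, the adversary at $\T^o$ turns its sample into the coupled sample from $\T'$. At one of the poses, the estimator errs by at least $s/2$ with probability at least $1/4>\delta$.
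\end{proof}

Both poses can be taken in the class of Theorem~\ref{th:gn}. Suppose that $\T^o$ satisfies Assumption~\ref{as:scene} with $L/4$ in place of $L/2$, and Assumption~\ref{as:id} with $2\lambda$. For small $c$, the pose $\T'$ then satisfies both assumptions as stated. Assumption~\ref{as:id} follows from the Lipschitz continuity of ${\bf H}$ for poses near $\T^o$, and from the triangle inequality for the others.

\section{Attainment of the Oracle Bound}\label{ap:crb}
\begin{proof}[Proof of Theorem~\ref{th:crb}]
We have $\tau_0^2=o(\alpha)$ and $\Gamma(\tau_0)=e^{-\kappa^2/2}\to0$. For fixed $\delta$ and large $n$, Appendix~\ref{ap:gn} therefore applies with $\tau=\tau_0$. On its good event, $r_k=r$ for $k\ge k_0$, where $r$ is the unique number $2^{-m}r_0$ in $[10\tau_0,20\tau_0)$. Put $a=\sigma/\sqrt{\alpha n}$, ${\bf H}^o={\bf H}(\T^o)$ and ${\bm\zeta}^*=(\alpha{\bf H}^o)^{-1}U_r(\T^o)$.

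The vector $nU_r(\T^o)-\sum_iz_i{\bf J}_i(\T^o)^\top\eps_i$ has mean zero. Grouped by observation, it is a sum of independent terms. If $z_i=1$, the $i$-th term vanishes for $\|\eps_i\|\le r$ and has norm at most $C\|\eps_i\|$ otherwise. If $z_i=0$, it has norm at most $Cr$ and vanishes outside a set of $G$-measure at most $Cr^2$. Its second moment is thus at most
\[
C\alpha\,\E\big[\|\eps_i\|^2{\bf 1}\{\|\eps_i\|>r\}\big]+Cr^4=o(\alpha\sigma^2).
\]
Consequently,
\[
{\bm\zeta}^*=(\alpha n{\bf H}^o)^{-1}\sum_iz_i{\bf J}_i(\T^o)^\top\eps_i+o_p(a).
\]
After multiplication by $({\bf H}^o)^{1/2}/a$, the main term has identity covariance, and the fourth moments of its summands add up to $O(1/(\alpha n))$. By Lyapunov's theorem, $({\bf H}^o)^{1/2}{\bm\zeta}^*/a$ converges in law to $\mathcal N(0,{\bf I}_6)$.

Write $\T_k=\T^o\oplus{\bm\zeta}_k$, so that $\T^o=\T_k\oplus(-{\bm\zeta}_k)$. By~\eqref{eq:fin}, on the good event $e_k\le\varrho:=C\kappa a\sqrt{\log(1/\delta)}$ for $k\ge k_0+k_1$. Uniformly in these $k$, \eqref{eq:Umean} and~\eqref{eq:inc} give
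\begin{multline*}
U_r(\T_k)=\alpha{\bf H}^o({\bm\zeta}^*-{\bm\zeta}_k)\\
+\alpha\varrho\,O_p\big(e^{-\kappa^2/2}+\varrho+(\alpha n)^{-1/2}\big).
\end{multline*}
Each term in the last bracket is $o(1/\kappa)$. So the remainder is $o_p(\alpha a)$, and $\varrho^2=o(a)$. The $k$-th step is therefore $(\alpha/\hat\alpha)({\bm\zeta}^*-{\bm\zeta}_k)+o_p(a)$. Composing it with ${\bm\zeta}_k$ agrees with addition up to $O_p(\varrho^2)$. Since $|\alpha/\hat\alpha-1|\le1/2$,
\[
\|{\bm\zeta}_{k+1}-{\bm\zeta}^*\|\le\tfrac12\|{\bm\zeta}_k-{\bm\zeta}^*\|+o_p(a),
\]
again uniformly in $k$. After the last $k_1$ steps, $\|\hat{\bm\xi}-{\bm\zeta}^*\|=O_p(\varrho/n)+o_p(a)=o_p(a)$ on the good event. As $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{cpnp} G. Zeng, S. Chen, B. Mu, G. Shi, and J. Wu, ``CPnP: Consistent pose estimator for Perspective-n-Point problem with bias elimination,'' in \emph{Proc. ICRA}, 2023; arXiv:2209.05824.
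\bibitem{fuse} G. Zeng, Y. Shen, Y. Peng, G. Shi, B. Mu, and J. Wu, ``FUSE-PnPL: Flexible, unified, statistically consistent, and asymptotically efficient camera pose estimation from points and lines,'' arXiv:2407.16151.
\bibitem{gmlpnp} T. Zhan, C. Xu, C. Zhang, and K. Zhu, ``Generalized maximum likelihood estimation for Perspective-n-Point problem,'' arXiv:2408.01945.
\bibitem{ransac} M. A. Fischler and R. C. Bolles, ``Random sample consensus,'' \emph{Commun. ACM}, vol.~24, 1981.
\bibitem{epnp} V. Lepetit, F. Moreno-Noguer, and P. Fua, ``EPnP: An accurate $O(n)$ solution to the PnP problem,'' \emph{Int. J. Comput. Vis.}, vol.~81, 2009.
\bibitem{opnp} Y. Zheng, Y. Kuang, S. Sugimoto, K. \AA str\"om, and M. Okutomi, ``Revisiting the PnP problem: A fast, general and optimal solution,'' in \emph{Proc. ICCV}, 2013.
\bibitem{pnpstar} B.-S. Chen, C. E. Eaton, and D. M. Rosen, ``PnP*: A certifiable solver for Perspective-n-Point,'' arXiv:2610.31797.
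\bibitem{mu} B. Mu, E.-W. Bai, W. X. Zheng, and Q. Zhu, ``A globally consistent nonlinear least squares estimator for identification of nonlinear rational systems,'' \emph{Automatica}, vol.~77, 2017.
\bibitem{stereo} G. Zeng, Y. Shen, Z. Hong, Y. Hong, V. Ila, G. Shi, and J. Wu, ``Bias-eliminated PnP for stereo visual odometry: Provably consistent and large-scale localization,'' arXiv:2504.17410.
\bibitem{mlesac} P. H. S. Torr and A. Zisserman, ``MLESAC: A new robust estimator with application to estimating image geometry,'' \emph{Comput. Vis. Image Underst.}, vol.~78, 2000.
\bibitem{loransac} O. Chum, J. Matas, and J. Kittler, ``Locally optimized RANSAC,'' in \emph{Proc. DAGM}, 2003.
\bibitem{moment} S. S. Bhattacharjee, D. Campbell, and R. Shome, ``Correspondence-free camera pose estimation by matching moments,'' arXiv:2611.20797.
\bibitem{kelejian} H. H. Kelejian, ``Two-stage least squares and econometric systems linear in parameters but nonlinear in the endogenous variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~66, 1971.
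\bibitem{amemiya} T. Amemiya, ``The nonlinear two-stage least-squares estimator,'' \emph{J. Econometrics}, vol.~2, 1974.
\bibitem{pade} G. A. Baker and P. Graves-Morris, \emph{Pad\'e Approximants}, 2nd ed. Cambridge Univ. Press, 1996.
\bibitem{lahiri} P. Lahiri and M. D. Larsen, ``Regression analysis with linked data,'' \emph{J. Amer. Statist. Assoc.}, vol.~100, 2005.
\bibitem{slawski} M. Slawski, G. Diao, and E. Ben-David, ``A pseudo-likelihood approach to linear regression with partially shuffled data,'' arXiv:1910.01623.
\bibitem{vdk} P. Vandekerkhove, ``Estimation of a semiparametric contaminated regression model,'' arXiv:1111.2298.
\bibitem{maiboroda} R. Maiboroda and O. Sugakova, ``Generalized estimating equations for symmetric distributions observed with admixture,'' \emph{Commun. Statist. Theory Methods}, vol.~40, 2011.
\bibitem{lima} T.-P. Li and Y.-Q. Ma, ``Analysis methods for results in gamma-ray astronomy,'' \emph{Astrophys. J.}, vol.~272, 1983.
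\bibitem{hz} R. Hartley and A. Zisserman, \emph{Multiple View Geometry in Computer Vision}, 2nd ed. Cambridge Univ. Press, 2003.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{wu} C.-F. Wu, ``Asymptotic theory of nonlinear least squares estimation,'' \emph{Ann. Statist.}, vol.~9, 1981.
\bibitem{kakutani} S. Kakutani, ``On equivalence of infinite product measures,'' \emph{Ann. of Math.}, vol.~49, 1948.
\bibitem{vdvw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{kleinrio} T. Klein and E. Rio, ``Concentration around the mean for maxima of empirical processes,'' \emph{Ann. Probab.}, vol.~33, 2005.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{cgr} M. Chen, C. Gao, and Z. Ren, ``Robust covariance and scatter matrix estimation under Huber's contamination model,'' \emph{Ann. Statist.}, vol.~46, 2018.
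\end{thebibliography}
\end{document}
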